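# A Short Convergence Proof for Multi-agent Natural Actor-critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Trivedi and Hemachandra proposed three decentralized multi-agent natural actor-critic (MAN) algorithms. Their main theorem says that each converges almost surely to a globally asymptotically stable set of the ODE of its actor. We give a short, self-contained proof. One elementary lemma on linear recursions handles the critic, the Fisher matrix and both kinds of advantage parameters. A telescoping identity bounds the critic however the policy moves, so no stability theorem for stochastic approximation is needed. The proof treats the coupled algorithms directly, with Markov sampling and random consensus weights.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents act on one environment and try to maximize the long-run average of their private rewards. With no central controller, they learn by averaging estimates with their neighbors. Zhang et al. [2] built actor-critic algorithms on this principle. Trivedi and Hemachandra [1] combined one of them with the natural gradient updates of [3], obtaining FI-MAN, AP-MAN and FIAP-MAN.

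The main result of [1] is the convergence of these algorithms (Theorems 6, 8 and 10 there, supported by Theorems 4, 5, 7 and 9). Its proof imports five results:

- a stability theorem for consensus updates [2];
- a bound on the disagreement between agents [2];
- an ODE theorem for Markov noise [5];
- the Borkar–Meyn theorem [4];
- the Kushner–Clark lemma [6].

We prove all seven theorems without importing any of these. Our tools are the convergence of $L^2$-bounded martingales, Doeblin's bound for finite chains, the Arzelà–Ascoli theorem, and the differentiability of Lipschitz paths almost everywhere.

The approach is as follows. The disagreement between agents obeys a contracting recursion of its own, so we remove it first. Every remaining fast recursion has the form $x_{t+1}=x_t+\beta_t(b_t-A_tx_t)$, and Lemma 2 treats them all. For the temporal difference (TD) update, $A_t+A_t^\top$ is a square plus a telescoping term, which bounds the critic under *any* sequence of policies. The actor then takes small steps, so the fast iterates track their moving targets and the actor follows its ODE.

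Three points left implicit in [1] have to be fixed. The stable set is globally attracting, as the abstract of [1] says. The expectations in the assumption on the weights are conditional on the past. The projection set is regular, as it is in [6]. We show by examples that none of the three can be dropped.

**Organization of the paper:** Sections 2 and 3 recall the model and the algorithms. Section 4 proves convergence, with two proofs deferred to Appendix A. Section 5 credits earlier work and Section 6 concludes. Appendix B contains examples and is not used in the proof.

## 2 MARL framework and natural gradients

There are $n$ agents, a finite state space $\mathcal S$, and a finite joint action space $\prod_i\mathcal A^i$. The joint policy is $\pi_\theta(s,a)=\prod_i\pi^i_{\theta^i}(s,a^i)$, where $\theta$ lies in a compact set $\Theta=\prod_i\Theta^i$.

Let $\mathcal F_t$ be the history up to $s_t$ and $\theta_t$, before the action $a_t$ is drawn. Given $\mathcal F_t$, we draw $a_t\sim\pi_{\theta_t}(s_t,\cdot)$ and then $s_{t+1}\sim P(\cdot|s_t,a_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t,a_t]$. Agent $i$ receives a reward $r^i_{t+1}$ with $\mathbb E_tr^i_{t+1}=R^i(s_t,a_t)$. The rewards are bounded or, more generally, have bounded second moments. Put $\bar R=\frac1n\sum_iR^i$.

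**X.1.** *Each $\pi^i_{\theta^i}(s,a^i)$ is positive and continuously differentiable in $\theta^i$. For each $\theta$, the state transition matrix $P^\theta$ under $\pi_\theta$ is irreducible and aperiodic.*

The transition $Y_t=(s_t,a_t,s_{t+1})$ lies in the finite set $\mathcal Y=\{(s,a,s'):P(s'|s,a)>0\}$. Let $\mathbb E_\theta$ denote expectation under its stationary law for the fixed policy $\pi_\theta$. This law gives positive mass to every point of $\mathcal Y$. The objective is $J(\theta)=\mathbb E_\theta\bar R$.

The score of agent $i$ is $\psi^i_\theta=\nabla_{\theta^i}\log\pi^i_{\theta^i}$, and its Fisher information matrix is $G^i(\theta)=\mathbb E_\theta[\psi^i_\theta\psi^{i\top}_\theta]$. As throughout [1], $G^i(\theta)$ is positive definite.

The agents communicate through random nonnegative weights $C_t=[c_t(i,j)]$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

**X.2.** *We have $C_t\mathbf 1=\mathbf 1$, $\mathbf 1^\top\mathbb E_tC_t=\mathbf 1^\top$, and $\|\mathbb E_t[C_t^\top\Pi C_t]\|\le\rho$ for a constant $\rho<1$. Given $\mathcal F_t$ and $a_t$, the matrix $C_t$ is independent of each $r^i_{t+1}$.*

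For i.i.d. weights drawn independently of the past, these are the conditions of [1], less the lower bound on positive weights, which we do not need. In general the expectations must be conditional. Otherwise one could pick an agent uniformly at random, once, and let everyone copy it forever. The critics would then learn only that agent's reward.

## 3 Multi-agent natural actor-critic (MAN) algorithms

The initial values are deterministic. So are the positive critic steps $\beta_t$ and actor steps $\alpha_t$, which satisfy
$$
\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad \sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad \alpha_t=o(\beta_t),\qquad \beta_{t+1}/\beta_t\to1 .
$$
Let $\varphi_t=\varphi(s_t)$ and $f_t=f(s_t,a_t)$ be the value and reward features, and put $\Delta_t=\varphi_t-\varphi_{t+1}$. All three algorithms use the critic $z^i_t=(\mu^i_t,\lambda^i_t,v^i_t)$ given by
$$
\begin{aligned}
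\mu^i_{t+1}&=\textstyle\sum_jc_t(i,j)\big[\mu^j_t+\beta_t(r^j_{t+1}-\mu^j_t)\big],\\
\lambda^i_{t+1}&=\textstyle\sum_jc_t(i,j)\big[\lambda^j_t+\beta_t(r^j_{t+1}-f_t^\top\lambda^j_t)f_t\big],\\
v^i_{t+1}&=\textstyle\sum_jc_t(i,j)\big[v^j_t+\beta_t(r^j_{t+1}-\mu^j_t-\Delta_t^\top v^j_t)\varphi_t\big].
\end{aligned}\tag{1}
$$
Put $\delta^i_t=f_t^\top\lambda^i_t-\mu^i_t-\Delta_t^\top v^i_t$ and $\psi^i_t=\psi^i_{\theta_t}(s_t,a^i_t)$. The Fisher estimate, started from a positive definite matrix, and the actor are updated by
$$
G^i_{t+1}=(1-\beta_t)G^i_t+\beta_t\psi^i_t\psi^{i\top}_t,\qquad
\theta^i_{t+1}=\Gamma^i(\theta^i_t+\alpha_tU^i_t).\tag{2}
$$
Here $\Gamma^i$ is a measurable nearest-point map onto $\Theta^i$, so $\Gamma=(\Gamma^i)_i$ is one onto $\Theta$. The algorithms differ in the direction $U^i_t$. We omit the index $i$.

| Algorithm | Direction $U_t$ | Advantage parameters |
|---|---|---|
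| FI-MAN | $G_t^{-1}\delta_t\psi_t$ | none |
| AP-MAN | $w_{t+1}$ | $w_{t+1}=w_t+\beta_t(\delta_t\psi_t-\psi_t\psi_t^\top w_t)$ |
| FIAP-MAN | $w_{t+1}$ | $w_{t+1}=w_t+\beta_t(G_t^{-1}\delta_t\psi_t-w_t)$ |

In [1], $G_t^{-1}$ is computed by the Sherman–Morrison formula. The theorems there are stated for costs, with $-\delta_t$ in place of $\delta_t$. This reverses the sign of the field $h$ below and changes nothing in the proofs.

## 4 Convergence analysis

We use three more assumptions.

**X.3.** *The matrices $\Phi$ and $F$, with rows $\varphi(s)^\top$ and $f(s,a)^\top$, have full column rank, and $\Phi v\ne\mathbf 1$ for all $v$.*

**X.4.** *Almost surely, $\sup_t\|(G^i_t)^{-1}\|<\infty$ for each $i$.*

Up to a vanishing term, $G^i_t$ is a weighted average of bounded positive semidefinite matrices. So it is bounded, and X.4 gives $G^i_t\succeq cI$ for large $t$, with a random $c>0$.

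For $x\in\Theta$, define the closed convex cone of normals
$$
\mathcal N(x)=\{\nu:\ \langle\nu,y-x\rangle\le o(|y-x|)\text{ as }y\to x\text{ in }\Theta\}.
$$

**X.5.** *The compact set $\Theta$ is regular, that is, $\mathcal N$ has a closed graph.*

Convex sets are regular. So are sets defined by finitely many $C^1$ inequalities with linearly independent active gradients, which is the setting of [3, 6]. See [14, Theorems 6.9 and 6.14].

Define $\lambda_\theta$ and $v_\theta$ by the fixed point equations of [1],
$$
\mathbb E_\theta[(\bar R-f^\top\lambda_\theta)f]=0,\qquad
\mathbb E_\theta[(\bar R-J(\theta)-\Delta^\top v_\theta)\varphi]=0.\tag{3}
$$
Put $\delta_\theta=f^\top\lambda_\theta-J(\theta)-\Delta^\top v_\theta$. The ODE of the actor is
$$
\dot\theta=\hat\Gamma(h(\theta)):=\lim_{\eta\downarrow0}\frac{\Gamma(\theta+\eta h(\theta))-\theta}{\eta},
\qquad h^i(\theta)=G^i(\theta)^{-1}\mathbb E_\theta[\delta_\theta\psi^i_\theta].\tag{4}
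$$
A solution is a Lipschitz path in $\Theta$ that satisfies (4) almost everywhere. Solutions need not be unique.

The *basin* of a nonempty compact set $K\subseteq\Theta$ consists of the points from which every solution tends to $K$. The set $K$ is *asymptotically stable* if its basin contains a neighborhood of $K$ in $\Theta$, and solutions starting close enough to $K$ stay in any prescribed neighborhood of it. It is *globally* so if its basin is $\Theta$.

We say that $\{\theta_t\}$ **follows the ODE** if it converges to every asymptotically stable set whose basin contains a limit point of $\{\theta_t\}$. Such a sequence converges to every globally asymptotically stable set, which is the conclusion of [1].

The following notation carries the proof. For steps $\gamma=\beta$ or $\gamma=\alpha$, write $x_t\approx y_t$ if
$$
\sup\Big\{\Big|\sum_{k=t}^{u}\gamma_k(x_k-y_k)\Big|:\ \sum_{k=t}^{u}\gamma_k\le1\Big\}\longrightarrow0\qquad(t\to\infty).
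$$
The steps are $\beta$ unless stated otherwise. This equivalence relation respects sums and limits that are uniform in $t$. It holds if $x_t-y_t\to0$ or if $\sum_t\gamma_t(x_t-y_t)$ converges. Since $\sum_t\gamma_t^2<\infty$, martingale differences with bounded second moments are $\approx0$ a.s.

Below, $\{\theta_t\}$ is any adapted sequence in $\Theta$, unless it is said to be an actor. We call it **slow** if $|\theta_{t+1}-\theta_t|=o(\beta_t)$ a.s. Constant sequences are slow, so our results for slow sequences contain the fixed-policy Theorems 4, 5, 7 and 9 of [1]. Also, (2) gives $|\theta_{t+1}-\theta_t|\le2\alpha_t|U_t|$, so
$$
\text{an actor whose directions }U_t\text{ are a.s. bounded is slow.}\tag{5}
$$

**Lemma 1.** *Under X.1, the following hold a.s.*

*(a) If $Q(y)\succeq0$ for $y\in\mathcal Y$ and $\sum_yQ(y)\succ0$, then $Q(Y_t)\approx S_t$ for some matrices $S_t\succeq cI$, with $c>0$.*

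*(b) If $g(\theta,y)$ is continuous in $\theta$, so is $\bar g(\theta)=\mathbb E_\theta g(\theta,\cdot)$. If $\{\theta_t\}$ is slow, then $g(\theta_t,Y_t)\approx\bar g(\theta_t)$ for both step sequences.*

*Proof.* Let $p=\min_{\theta,s,a}\pi_\theta(s,a)>0$. Then $P^\theta\ge pP^{\theta'}$ entrywise for all $\theta,\theta'$. Fix $\theta'$ and choose $\ell$ so that $(P^{\theta'})^\ell$ has positive entries. It follows that for some $\eta>0$, however $\theta_t$ moves,
$$
\mathbb P(Y_t=y\,|\,\mathcal F_{t-\ell})\ge\eta\qquad(y\in\mathcal Y,\ t\ge\ell).\tag{6}
$$

(a) Take $S_t=\mathbb E[Q(Y_t)|\mathcal F_{t-\ell}]\succeq\eta\sum_yQ(y)$. Conditioning one step at a time writes $Q(Y_t)-S_t$ as a sum of $\ell+1$ bounded martingale difference sequences.

(b) Let $g_k(\theta,s)$ be the mean of $g(\theta,Y_k)$ under the fixed policy $\pi_\theta$ started at $s$. It is continuous in $\theta$. By (6) and Doeblin's bound, $g_k\to\bar g$ uniformly, so $\bar g$ is continuous. Now $g(\theta_t,Y_t)-g_0(\theta_t,s_t)$ is a martingale difference, and for each fixed $k$,
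$$
g_k(\theta_{t-k},s_{t-k})\approx g_k(\theta_{t-k-1},s_{t-k})\approx g_{k+1}(\theta_{t-k-1},s_{t-k-1}).
$$
Indeed, the first difference tends to zero and the second is a martingale difference. Hence $g(\theta_t,Y_t)\approx g_k(\theta_{t-k},s_{t-k})$ for every $k$. Let $k\to\infty$. ∎

**Lemma 2.** *Let $x_{t+1}=x_t+\beta_t(b_t-A_tx_t)$, with $A_t$ bounded.*

*(a) Suppose $A_t+A_t^\top\approx S_t\succeq cI$, with $c>0$. If $b_t$ is $\approx$ a bounded sequence, then $x_t$ is bounded. If $b_t\approx0$, then $x_t\to0$.*

*(b) Assume X.1 and let $\{\theta_t\}$ be slow. Suppose $A_t=A(\theta_t,Y_t)$ and $b_t\approx b(\theta_t,Y_t)$, where $A$ and $b$ are continuous and $\bar A+\bar A^\top\succ0$ on $\Theta$. Then $x^*=\bar A^{-1}\bar b$ is continuous and $x_t-x^*(\theta_t)\to0$ a.s.*

*Proof.* (a) Let $L\ge1$ bound $\|A_t\|$. Fix $T\in(0,\frac1{4L}]$ so small that $q=1-cT/4+10L^2T^2$ lies in $(0,1)$. From some time on, cut time into blocks $[t_j,t_{j+1})$ whose steps sum to between $T$ and $2T$.

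Consider block $j$. Let $x=x_{t_j}$, and let $\varepsilon_j$ be the largest norm of a partial sum of $\beta_kb_k$ in the block. The quantity $\omega=\max_{t_j\le t\le t_{j+1}}|x_t-x|$ satisfies $\omega\le\varepsilon_j+2LT(|x|+\omega)$, so
$$
\omega\le2\varepsilon_j+4LT|x|.\tag{7}
$$
Let $B=\sum\beta_kA_k$, summed over the block. For large $j$ we have $B+B^\top\succeq(cT/2)I$, so $\|I-B\|^2\le1-cT/2+4L^2T^2$. Therefore
$$
|x_{t_{j+1}}|\le\|I-B\|\,|x|+\varepsilon_j+2LT\omega\le q\,|x_{t_j}|+2\varepsilon_j .
$$
So $x_{t_j}$ is bounded if $\varepsilon_j$ is bounded, and tends to zero if $\varepsilon_j$ does. By (7), the same holds for $x_t$.

(b) The error $x_t-x^*(\theta_t)$ obeys the same recursion, with $b_t$ replaced by
$$
\big[b_t-A_tx^*(\theta_t)\big]-\beta_t^{-1}\big[x^*(\theta_{t+1})-x^*(\theta_t)\big].
$$
The first term is $\approx0$ by Lemma 1(b). The second is $\approx0$ because its weighted sums telescope, $x^*$ is uniformly continuous, and $\{\theta_t\}$ is slow. Lemma 1(b) and the compactness of $\Theta$ give the hypothesis on $A_t$ in (a), and (a) finishes the proof. ∎

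The next lemma is the case of the Kushner–Clark lemma that we need. It is proved in Appendix A.1.

**Lemma 3.** *Assume X.5, and let $h$ be continuous. Suppose $\theta_{t+1}=\Gamma(\theta_t+\alpha_tU_t)$, where $U_t$ is bounded and $U_t\approx h(\theta_t)$ for the steps $\alpha$. Then $\{\theta_t\}$ follows the ODE $\dot\theta=\hat\Gamma(h(\theta))$.*

The three algorithms share the following result, proved in Appendix A.2.

**Theorem 1.** *Assume X.1–X.3. The solutions of (3) are unique, and $z_\theta=(J(\theta),\lambda_\theta,v_\theta)$ is continuous. For every adapted $\{\theta_t\}$, each $z^i_t$ is bounded a.s. If $\{\theta_t\}$ is slow, then $z^i_t-z_{\theta_t}\to0$ a.s.*

In particular, $h$ is continuous and $\delta^i_t$ is always bounded. For slow $\{\theta_t\}$ we also have $\delta^i_t-\delta_{\theta_t}(Y_t)\to0$. In the proofs that follow we fix a sample path and omit the index $i$.

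### 4.1 Convergence of FI-MAN actor-critic algorithm

**Theorem 2.** *Under X.1, if $\{\theta_t\}$ is slow, then $(G^i_t)^{-1}-G^i(\theta_t)^{-1}\to0$ a.s.*

*Proof.* Lemma 2(b), with $A=I$ and $b=\psi\psi^\top$, gives $G_t-G(\theta_t)\to0$. Inversion is uniformly continuous near the compact set $G(\Theta)$. ∎

**Theorem 3.** *Under X.1–X.5, the actor of FI-MAN follows the ODE (4) a.s.*

*Proof.* By Theorem 1 and X.4, $U_t$ is bounded, so the actor is slow by (5). Theorems 1 and 2 then give
$$
U_t=G(\theta_t)^{-1}\delta_{\theta_t}(Y_t)\psi_t+o(1).
$$
By Lemma 1(b), $U_t\approx h(\theta_t)$ for the steps $\alpha$. Apply Lemma 3. ∎

### 4.2 Convergence of AP-MAN actor-critic algorithm

**Theorem 4.** *Under X.1–X.4, the advantage parameters $w^i_t$ of AP-MAN are bounded a.s. If $\{\theta_t\}$ is slow, then $w^i_t-h^i(\theta_t)\to0$ a.s.*

*Proof.* The second claim is Lemma 2(b), with $A=\psi\psi^\top$ and $b=\delta_\theta\psi$.

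For the first, choose $\kappa\ge1$ with $\kappa\ge2\psi_t^\top G_t\psi_t$ for all $t$, and put $W_t=w_t^\top(G_t+\kappa I)w_t$. Take $t$ large enough that $G_t\succeq cI$, and drop the subscript $t$. With $y=\psi^\top w$ and $e=\delta-y$, the increment of $w$ is $\beta e\psi$. Hence
$$
W_{t+1}=W_t+\beta\big[y^2-w^\top Gw+2e\,\psi^\top Gw+2\kappa ey\big]+O(\beta^2)(1+|w|^2).
$$
Since $2e\,\psi^\top Gw\le\frac12w^\top Gw+\kappa e^2$, the bracket is at most
$$
-\tfrac12w^\top Gw+\kappa(y+e)^2\le-\tfrac c2|w|^2+\kappa\delta^2 .
$$
Now $\delta_t$ is bounded and $W_t$ is comparable to $|w_t|^2$. So $W_{t+1}\le(1-c'\beta_t)W_t+L\beta_t$ for large $t$, with constants $c',L>0$. Thus $W_t$ is bounded. ∎

**Theorem 5.** *Under X.1–X.5, the actor of AP-MAN follows the ODE (4) a.s.*

*Proof.* By Theorem 4, $U_t=w_{t+1}$ is bounded, so the actor is slow by (5). Then $U_t=h(\theta_{t+1})+o(1)=h(\theta_t)+o(1)$. Apply Lemma 3. ∎

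### 4.3 Convergence of FIAP-MAN actor-critic algorithm

**Theorem 6.** *Theorems 4 and 5 also hold for FIAP-MAN.*

*Proof.* For large $t$, $w_{t+1}$ is a convex combination of $w_t$ and the bounded vector $G_t^{-1}\delta_t\psi_t$. So $w_t$ is bounded. For slow $\{\theta_t\}$, Theorems 1 and 2 let us apply Lemma 2(b) with $A=I$ and $b=G(\theta)^{-1}\delta_\theta\psi$. This gives $w_t-h(\theta_t)\to0$. The proof of Theorem 5 used only these two facts. ∎

## 5 Related work

The algorithms and the convergence statements are from [1]. They extend the decentralized critic of [2] and the single-agent natural actor-critic methods of [3].

The closest precursor of Lemma 2 is the tracking theorem of Konda and Tsitsiklis [7] for linear recursions driven by slowly varying chains. Slow variation is a hypothesis there, while here it has to be derived. Deterministic block arguments for linear recursions appear in Kouritzin [8]. The relation $\approx$ is the noise condition of Kushner and Clark [6], and splitting a dependent sequence into lagged martingale differences is the mixingale technique of McLeish [12].

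The decomposition into average and disagreement is used in [2, 10]. Doan, Maguluri and Romberg [9] bound the disagreement of linear TD learning without projecting the iterates. We use their idea for random weights that are column stochastic only in mean.

Positivity of the stationary TD matrix goes back to Tsitsiklis and Van Roy [11], and the formula for its symmetric part is exploited in [21]. We use that formula along the trajectory, where stationarity is replaced by telescoping. For an earlier pathwise study of TD learning, see [22]. The function $W_t$ is an instance of making a Lyapunov function strict by adding an excitation term, a standard device in adaptive control [13].

Lemma 3 is classical in substance [6]. We follow the normal cone approach of [16, 17], and the passage from the differential inclusion to the projected ODE on regular sets is due to Cornet [15]. Projected schemes need care in general [18], but bounded directions make our case easy.

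Among recent two-time-scale results with Markov noise, Mahadevan et al. [19] prove stability of unprojected schemes by extending the Borkar–Meyn method. Singh, Borkar and Moulines [20] obtain rates for projected schemes, assuming or enforcing a bound on the fast iterate. Both require Lipschitz data, whereas X.1 makes the score only continuous.

## 6 Discussion

The proof is short mainly because of its order. Consensus is proved before boundedness, and boundedness before any separation of time scales is used. Since the fast recursions are linear, none of them needs an ODE. The proof of Theorem 3 with $G_t^{-1}$ deleted also covers the state-value algorithm of [2].

As in [1], X.4 remains a hypothesis on the trajectory. It holds for slow policies by Theorem 2, and it would be useful to know when it can be dropped for the coupled algorithms.

The paper [1] also contains a comparison of deterministic gradient methods (its Theorem 3), which plays no part in the convergence analysis. Example 3 shows that this comparison fails as stated.

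## References

1. P. Trivedi, N. Hemachandra. Multi-agent natural actor-critic reinforcement learning algorithms. arXiv:2109.01654.
2. K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. ICML, 2018. arXiv:1802.08757.
3. S. Bhatnagar, R. Sutton, M. Ghavamzadeh, M. Lee. Natural actor-critic algorithms. *Automatica* 45, 2009.
4. V. Borkar, S. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38, 2000.
5. V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge University Press, 2008.
6. H. Kushner, D. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, 1978.
7. V. Konda, J. Tsitsiklis. Linear stochastic approximation driven by slowly varying Markov chains. *Systems Control Lett.* 50, 2003.
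8. M. Kouritzin. On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory* 42, 1996.
9. T. Doan, S. Maguluri, J. Romberg. Finite-time performance of distributed temporal difference learning with linear function approximation. arXiv:1907.12530.
10. P. Bianchi, G. Fort, W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inform. Theory* 59, 2013.
11. J. Tsitsiklis, B. Van Roy. Average cost temporal-difference learning. *Automatica* 35, 1999.
12. D. McLeish. A maximal inequality and dependent strong laws. *Ann. Probab.* 3, 1975.
13. M. Malisoff, F. Mazenc. *Constructions of Strict Lyapunov Functions.* Springer, 2009.
14. R. T. Rockafellar, R. Wets. *Variational Analysis.* Springer, 1998.
15. B. Cornet. Existence of slow solutions for a class of differential inclusions. *J. Math. Anal. Appl.* 96, 1983.
16. D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
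17. S. Majewski, B. Miasojedow, E. Moulines. Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916.
18. M. Borowski, B. Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256.
19. V. Mahadevan, C. Chen, S. D. Liu, S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.
20. R. Singh, V. Borkar, E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.
21. R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.
22. R. Schapire, M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning* 22, 1996.

## Appendix A Proof of theorems and lemmas

### A.1 Proof of Lemma 3

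Let $|U_t|\le L$, and let $\theta(\cdot)$ interpolate the points $\theta_t$ linearly at the times $\sum_{k<t}\alpha_k$. This path is $2L$-Lipschitz. By Arzelà–Ascoli, any sequence of shifts $\theta(T_j+\cdot)$ with $T_j\to\infty$ has a subsequence converging locally uniformly to a Lipschitz path $x(\cdot)$ in $\Theta$.

**Step 1: every such limit solves the ODE.** Write $\theta_{t+1}=\theta_t+\alpha_t(U_t-\nu_t)$. Since $\theta_{t+1}$ is a nearest point, $|\nu_t|\le L$ and $\langle\alpha_t\nu_t,y-\theta_{t+1}\rangle\le\frac12|y-\theta_{t+1}|^2$ for all $y\in\Theta$. So $\nu_t\in\mathcal N(\theta_{t+1})$.

Fix $\tau>0$ at which the limit is differentiable, and write $x$, $\dot x$, $h$ for $x(\tau)$, $\dot x(\tau)$, $h(x(\tau))$. Since $U_t\approx h(\theta_t)$, the time average of the $\nu_t$ over $[T_j+\tau,T_j+\tau+\eta]$ tends, as $j\to\infty$, to
$$
\frac1\eta\int_\tau^{\tau+\eta}h(x(\sigma))\,d\sigma-\frac{x(\tau+\eta)-x(\tau)}\eta .
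$$
Let $\varepsilon>0$. For small $\eta$ and large $j$, X.5 puts all these $\nu_t$ within $\varepsilon$ of $\mathcal N(x)$. By convexity, the same holds for their average. Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\nu:=h-\dot x\in\mathcal N(x)$. Since $x(\tau\pm\eta)\in\Theta$, we get $\langle\nu,\dot x\rangle=0$.

Let $u$ be any limit point of the bounded quotient $(\Gamma(x+\eta h)-x)/\eta$ as $\eta\downarrow0$. Then $\langle\nu,u\rangle\le0$. Comparing the nearest point with $x(\tau+\eta)$ gives $|h-u|\le|h-\dot x|=|\nu|$. But
$$
|h-u|^2=|\nu|^2-2\langle\nu,u\rangle+|\dot x-u|^2 .
$$
Hence $u=\dot x$, that is, $\dot x=\hat\Gamma(h)$.

**Step 2: convergence.** Let $K$ be asymptotically stable, with a limit point of $\{\theta_t\}$ in its basin. Put $d(\tau)=\operatorname{dist}(\theta(\tau),K)$. Some limit path starts at that point and therefore tends to $K$. So $\liminf d=0$.

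Suppose $\limsup d>\varepsilon$, where $\varepsilon>0$ is so small that the $\varepsilon$-neighborhood of $K$ lies in the basin. Choose $\varepsilon'\in(0,\varepsilon)$ such that solutions starting at distance at most $\varepsilon'$ from $K$ stay within $\varepsilon/2$ of it. There are times $T_j\to\infty$ at which $d=\varepsilon'$ and after which $d$ reaches $\varepsilon$ without first falling below $\varepsilon'$.

A limit of the shifts $\theta(T_j+\cdot)$ stays within $\varepsilon/2$ of $K$, and at some finite time is at distance less than $\varepsilon'$. So for large $j$ along the subsequence, $d$ falls below $\varepsilon'$ before it reaches $\varepsilon$. This is a contradiction. ∎

### A.2 Proof of Theorem 1

**Step 1: reduction to one agent.** Put $u_t=(1,f_t,\varphi_t)$ and $\bar R_t=\bar R(s_t,a_t)$. Define a bounded matrix $B_t$ by
$$
B_t(\mu,\lambda,v)=(\mu,\ f_tf_t^\top\lambda,\ \mu\varphi_t+\varphi_t\Delta_t^\top v).
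$$
Let $z_t=(\mu_t,\lambda_t,v_t)$ be the average of the $z^i_t$, and let $D_t$ be the matrix with rows $d^i_t=z^i_t-z_t$. Then (1) reads
$$
z^i_{t+1}=(I-\beta_tB_t)z_t+\sum_jc_t(i,j)\big[d^j_t+\beta_tr^j_{t+1}u_t\big]-\beta_tB_t\sum_jc_t(i,j)d^j_t.\tag{8}
$$
The first term does not depend on $i$, so it does not enter $D_{t+1}$. In the Frobenius norm, X.2 gives $\mathbb E_t\|\Pi C_tD_t\|^2\le\rho\|D_t\|^2$. Thus $q_t=(\mathbb E\|D_t\|^2)^{1/2}$ satisfies
$$
q_{t+1}\le(\sqrt\rho+L\beta_t)q_t+L\beta_t
$$
for a constant $L$. Fix $\rho'\in(\sqrt\rho,1)$. For large $t$ we get $q_{t+1}^2\le\rho'q_t^2+L^2\beta_t^2/(1-\rho')$. Hence $\sum_tq_t^2<\infty$, and $D_t\to0$ a.s.

Now average (8) over $i$. The last term is $o(\beta_t)$. By X.2, the average of the middle term has $\mathbb E_t$-mean $\beta_t\bar R_tu_t$. Its second moment is $O(q_t^2+\beta_t^2)$, so its deviations from that mean form an a.s. convergent series. Therefore
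$$
z_{t+1}=z_t+\beta_t(\bar R_tu_t-B_tz_t+e_t),\qquad e_t\approx0 .
$$
This is three recursions of the form in Lemma 2:

| Iterate | $A_t$ | $b_t\approx$ |
|---|---|---|
| $\mu_t$ | $1$ | $\bar R_t$ |
| $\lambda_t$ | $f_tf_t^\top$ | $\bar R_tf_t$ |
| $v_t$ | $\varphi_t\Delta_t^\top$ | $(\bar R_t-\mu_t)\varphi_t$ |

**Step 2: boundedness.** By X.3, $\sum_{\mathcal Y}ff^\top\succ0$. Also $\sum_{\mathcal Y}\Delta\Delta^\top\succ0$. Indeed, if $\Delta^\top v=0$ on $\mathcal Y$, then $\Phi v$ is constant by irreducibility, and X.3 forces $v=0$. Next,
$$
\varphi_t\Delta_t^\top+\Delta_t\varphi_t^\top=\Delta_t\Delta_t^\top+\big(\varphi_t\varphi_t^\top-\varphi_{t+1}\varphi_{t+1}^\top\big).\tag{9}
$$
The term in parentheses is $\approx0$ by summation by parts, since $\beta_t\to0$ and $\beta_{t+1}-\beta_t=o(\beta_t)$. By Lemma 1(a), each $A_t$ in the table satisfies the hypothesis of Lemma 2(a). So $\mu_t$ and $\lambda_t$ are bounded, and then so is $v_t$.

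**Step 3: tracking.** The term in parentheses in (9) has stationary mean zero. So in each row, $\bar A+\bar A^\top\succ0$ on $\Theta$. This gives the uniqueness and continuity of $z_\theta$.

Let $\{\theta_t\}$ be slow. Lemma 2(b) gives $\mu_t-J(\theta_t)\to0$ and $\lambda_t-\lambda_{\theta_t}\to0$. In the last row we then have $b_t\approx(\bar R_t-J(\theta_t))\varphi_t$, so Lemma 2(b) gives $v_t-v_{\theta_t}\to0$. Since $D_t\to0$, the conclusions of Steps 2 and 3 hold for every agent. ∎

## Appendix B Examples on the scope of the statements

In the first two examples the states are i.i.d. uniform on $\{\pm1\}$, whatever the actions, and $\varphi(s)=s$.

**Example 1 (an attracting set of equilibria need not exist).** Two agents, with $c_t(i,j)=\frac12$, choose $a^i\in\{\pm1\}$ with probability $(1+\theta_ia^i)/2$, where $|\theta_i|\le\frac12$. Both rewards equal $s$, and $f=(a^1-sa^2,\ a^2+sa^1)$. Since $|\psi^i|\ge\frac23$, assumptions X.1–X.5 hold when $\beta_t<1$. We have $\mathbb E_\theta ff^\top=2I$ and $\lambda_\theta=\frac12(-\theta_2,\theta_1)$, so
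$$
h(\theta)=\tfrac12\big(-(1-\theta_1^2)\theta_2,\ (1-\theta_2^2)\theta_1\big).
$$
An equilibrium of (4) needs $\theta_ih^i\ge0$ for both $i$. This forces $\theta_1\theta_2=0$, and then $\theta=0$. The origin does not attract, because $(1-\theta_1^2)(1-\theta_2^2)$ is conserved near it. So the theorems of [1] must be read as assuming that their equilibrium set attracts.

**Example 2 (regularity of $\Theta$ is needed).** One agent has actions $(j,\sigma)\in\{1,2\}\times\{\pm1\}$, and both the reward and $f$ equal $\sigma$. Let $y_1=(3,2)$ and $y_2=(-5,-1)$, and define $x_1,x_2$ by $x_j^\top y_k=2\cdot\mathbf 1\{j=k\}$. For small $\varepsilon$, take
$$
\pi_\theta(j,\sigma)=\tfrac14(1+\sigma x_j^\top\theta),\qquad\Theta=([0,\varepsilon]\times\{0\})\cup(\{0\}\times[0,\varepsilon]).
$$
Then $G(0)^{-1}x_j=y_j$ and $h=(-1,\frac12)+O(\varepsilon)$. Solutions run left to the corner and then up, so $(0,\varepsilon)$ is globally asymptotically stable. Assumption X.4 holds because $\psi_t\psi_t^\top\succeq\frac14x_{j_t}x_{j_t}^\top$ and the $j_t$ are fair coin flips.

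Run FI-MAN with $\beta_t<1$ from $\theta_0=0$, $\lambda_0=1$ and $X_0=(0,0,G(0))$, where $X_t=(\mu_t,v_t,G_t)$. Then $\lambda_t\equiv1$, $|\mu_t|\le1$, and $X_{t+1}=(1-\beta_t)X_t+\beta_tZ_t$, where
$$
Z_t=\big(\sigma_t,\ s_t(\sigma_t-\mu_t)+v_ts_ts_{t+1},\ \psi_t\psi_t^\top\big),\qquad
\bar Z_t:=\mathbb E[Z_t|\mathcal F_t]=X_0+(0,-s_t\mu_t,0)+O(\varepsilon).
$$
Stop the martingale $M_t=\sum_{k<t}\beta_k(Z_k-\bar Z_k)$ when $|v_t|>1$. If $\sum_t\beta_t^2$ is small enough, Doob's inequality gives $\sup_t|M_t|\le\varepsilon$ with probability at least $\frac12$. Until the stop, $X_t-M_t$ is a weighted average of $X_0$ and the vectors $\bar Z_k-M_k$. On that event we get first $\mu_t=O(\varepsilon)$ and then $X_t=X_0+O(\varepsilon)$, so the stop never occurs.

Thus $U_t=y_{j_t}+O(\varepsilon)$ for all $t$. From the horizontal arm, such a step lands below the diagonal or below the horizontal axis, and is projected back to that arm. So with probability at least $\frac12$ the actor does not converge to $(0,\varepsilon)$.

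**Example 3 (the deterministic comparison).** Theorem 3 of [1] concerns the iterations $\theta^M\leftarrow\theta^M+\alpha\nabla J$ and $\theta^N\leftarrow\theta^N+\alpha G^{-1}\nabla J$ in dimension $m$. It asserts that $J(\theta^M_t)\le J(\theta^N_t)$ persists from a time $t_0$ on. Its hypotheses are that $|\nabla J(\theta^M_t)|\le|\nabla J(\theta^N_t)|$ and $\alpha_tmH/2\le m^2-1$ for $t\ge t_0$, where $H$ bounds the entries of $\nabla^2J$.

Take two agents with actions in $\{0,1,2,3\}$, policies $\frac14+\frac18\cos(\theta_i-a^i\pi/2)$, and rewards $8\cos(a^i\pi/2)$. Then $J=\cos\theta_1+\cos\theta_2$, $m=2$, $H=1$ and $|\psi|\le1$.

At time $t_0$ put both iterates at $(\frac\pi2,\frac\pi2)$, where $G=\frac18I$. Take $\alpha_{t_0}=\frac\pi2$, followed by small steps. The standard iterate moves to $0$ and stays there, with $\nabla J=0$ and $J=2$, so the hypotheses hold. The natural iterate moves by $-4\pi$ in each coordinate, so $J(\theta^N_{t_0+1})=0<2$.
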